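# The time cost tradeoff problem for repetitive projects: PSPACE-completeness, and exact and approximate algorithms for single crews

Claude

*Autonomous unpublished manuscript*

**Keywords:** Project management; Time–cost tradeoff; Repetitive project; High multiplicity; Minimum cut

## Abstract

A repetitive project consists of $N$ identical units, such as the floors of a building. All units have the same precedence network, and each activity has a crew that goes through the units in order. The time cost tradeoff problem asks for the cheapest way to shorten such a project by $\Delta$ periods, when every activity in every unit may be expedited separately. Known algorithms are polynomial in $N$ and $\log\Delta$. They are exponential in the length of the input, which depends only on $\log N$.

We prove that the problem is PSPACE-complete, even with linear costs, one crew per activity and durations of at most 3. If an activity may have several crews, it is PSPACE-complete with unit costs and polynomially bounded durations. For one crew per activity and convex piecewise linear costs with integer data we give two algorithms. The first is exact, and is polynomial in $\Delta$ and $\log N$. The second is a fully polynomial time approximation scheme that meets the deadline exactly, using possibly fractional durations. It divides the units into $O(\varepsilon^{-2}\log N)$ blocks, which depend only on $N$ and $\varepsilon$, and expedites all units of a block alike.

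## 1. Introduction

In the time cost tradeoff problem, TCTP, activities that are subject to precedence constraints may be shortened, or *crashed*, at a cost. The goal is to finish the project $\Delta$ periods ahead of its normal duration as cheaply as possible. Fulkerson (1961) and Kelley (1961) solved the linear case by network flows. The PD-algorithm of Phillips and Dessouky (1977) gains one period with each minimum cut, and so uses $\Delta$ cuts. Hochbaum (2016) proposed a scaling version with $O(n\log\Delta)$ cuts for $n$ activities. For convex costs the problem is a convex dual of minimum cost flow, which is solved in polynomial time by Ahuja, Hochbaum, and Orlin (2003, 2004).

Many large projects are large because they are *repetitive*. The same activities are performed on every floor of a tower or every section of a road, and the crews move from one unit to the next. Such a project is specified by the network of one unit and the number $N$ of units. This is a high multiplicity input in the sense of Hochbaum and Shamir (1991); see also Brauner, Crama, Grigoriev, and van de Klundert (2005). For a single network, scaling replaces $\Delta$ by $\log\Delta$. The question addressed here is whether $N$ can be replaced by $\log N$ as well.

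There are reasons to expect that it can. The normal duration of a repetitive project is easy to compute. Convexity favors treating identical units alike, and construction models such as that of Reda (1990) impose a constant rate on each crew. Periodic flow problems with a long run average objective reduce to static ones (Orlin, 1984), and for long horizons there are minimum cost maximum flows over time with a repeated structure (Schlöter & Weismantel, 2022).

The closest hardness results concern other succinct inputs. Periodic versions of many NP-complete problems are PSPACE-complete (Orlin, 1981), and so is a flow problem on hierarchically defined graphs (Lengauer & Wagner, 1992). Minimum cost flow over time is NP-hard (Klinz & Woeginger, 2004), and was recently shown to be PP-hard (Kamiyama, 2026). In that problem an arc may skip exponentially many layers of the time-expanded network. In a repetitive project with single crews, the only link between units is that an activity waits for its own copy in the preceding unit. We know of no earlier hardness result for its linear TCTP, and of no earlier algorithm with the guarantees below.

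Our contribution consists of three results.

1. The linear repetitive TCTP is PSPACE-complete with one crew per activity and durations of at most 3. With several crews per activity it is PSPACE-complete even for unit costs and polynomially bounded durations (Theorem 4.1). Unless NP = PSPACE, optimal plans therefore have no short description that can be checked in polynomial time.
2. With one crew per activity and convex piecewise linear costs, the problem is solved exactly in time polynomial in $\Delta$ and the input length (Theorem 2.1). Thus either one of $N$ and $\Delta$ can be replaced by its logarithm, but not both, unless P = PSPACE.
3. In the same setting, a plan that meets the deadline at no more than $1+\varepsilon$ times the optimal cost is found in time polynomial in $1/\varepsilon$ and the input length (Theorem 3.1).

Several known ideas enter the proofs. Circuits were simulated with geometrically decreasing capacities by Goldschlager, Shaw, and Staples (1982). Cycles of prime lengths were used as counters by Stockmeyer and Meyer (1973). That a clock and a very small memory suffice for PSPACE is due to Cai and Furst (1991). The exchange in Lemma 2.2 is of the kind used for L-convex functions (Murota, 2003). Averaging over time was used by Fleischer and Skutella (2007) to condense time-expanded networks, at the price of a longer horizon.

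### 1.1. Paper organization

Section 1.2 defines the problem. Section 2 gives the exact algorithm and Section 3 the approximation scheme. Section 4 proves PSPACE-completeness. Section 5 compares the algorithms with the lower bounds, and shows that a single iteration of the PD-algorithm becomes PSPACE-complete if general precedence arcs between consecutive units are allowed.

### 1.2. Preliminaries and notations

The *unit network* $G$ is a directed acyclic graph whose nodes are the activities $1,\dots,n$. Activity $j$ has a normal duration $d_j$ and a minimum duration $\underline d_j$, which are integers with $0\le\underline d_j\le d_j$. It is *fixed* if $\underline d_j=d_j$. Shortening it by $z$ costs $c_j(z)$. The function $c_j$ is convex, nondecreasing and piecewise linear, with $c_j(0)=0$. Its breakpoints and slopes are integers and are listed in the input. In the *linear* case $c_j(z)=c_jz$.

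The units are numbered $0,\dots,N-1$, with $N\ge2$. Activity $j$ has $r_j$ crews that take the units in rotation. A *schedule* gives activity $j$ of unit $k$ a start time $S_j^k$ and a finish time $F_j^k$. For an integer deadline $T^*$, the repetitive TCTP is

$$
\begin{array}{lll}
\min & \sum_{j,k} c_j(d_j-F_j^k+S_j^k)\\
\text{subject to} & \underline d_j\le F_j^k-S_j^k\le d_j,\\
& F_i^k\le S_j^k & \text{for each arc }(i,j)\text{ of }G,\\
& F_j^k\le S_j^{k+r_j} & \text{for }k+r_j<N,\\
& 0\le S_j^k,\quad F_j^k\le T^*.
\end{array}
$$

The third set of constraints are the *crew constraints*. The numbers $r_j$ are written in unary and all other numbers in binary. The decision version asks whether the optimal cost is at most a given budget. A *plan* is the vector of reductions $z_j^k=d_j-F_j^k+S_j^k$. It is *feasible* if it comes from a feasible schedule. We write $x^+=\max\{x,0\}$.

**Observation 1.** *The set of optimal schedules is the convex hull of the integer optimal schedules. This remains true if further integer bounds are imposed on the times.*

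To see this, fix a linear piece of $c_j$ for each pair $(j,k)$. The resulting cell is defined by bounds and difference constraints with integer right hand sides, so it is an integer polytope. The objective is linear on each cell. The optimal set is convex and is a union of faces of cells.

In Sections 2 and 3 all $r_j=1$. A *route* then consists of a path $j_1,\dots,j_q$ in $G$ and indices $0=k_0\le k_1\le\dots\le k_q=N-1$. Its length under the plan $z$ is

$$\sum_{i=1}^q\ \sum_{k=k_{i-1}}^{k_i}\bigl(d_{j_i}-z_{j_i}^k\bigr).$$

Every path in the network of all $N$ units extends to a route. The critical path method therefore gives the following.

**Observation 2.** *With one crew per activity, a vector $z$ with $0\le z_j^k\le d_j-\underline d_j$ is a feasible plan if and only if no route is longer than $T^*$.*

Let $E_j^k$ be the earliest finish time of activity $j$ in unit $k$ under the normal durations. A longest path may make all its steps between units at its longest activity. Hence

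$$E_j^k=\max_i\ (\lambda_{ij}+k\,d_i).\tag{1}$$

Here $i$ ranges over $j$ and its ancestors, and $\lambda_{ij}$ is the largest total duration of a path in $G$ that contains $i$ and ends at $j$. The normal project duration is $T^0=\max_jE_j^{N-1}$, and $\Delta=T^0-T^*$. The same formula with the minimum durations decides feasibility. We assume that the instance is feasible and that $\Delta\ge1$.

## 2. An exact algorithm for single crews

We show that there is an optimal plan made of $O(n^3\Delta)$ runs of identically crashed units, and that suitable runs can be chosen in advance.

### 2.1. Advances and stretches

Measure each time by its *advance* over the earliest normal schedule:

$$s_j^k=E_j^k-d_j-S_j^k,\qquad f_j^k=E_j^k-F_j^k.$$

Let $\mathbf a^k\in\mathbb R^{2n}$ be the vector of advances of unit $k$. The cost of this unit is $\varphi(\mathbf a^k)=\sum_jc_j(f_j^k-s_j^k)$. The constraints become

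$$0\le f_j^k-s_j^k\le d_j-\underline d_j,\tag{2}$$

$$s_j^k-f_i^k\le\sigma_{ij}^k:=E_j^k-d_j-E_i^k\quad\text{for each arc }(i,j),\tag{3}$$

$$s_j^{k+1}-f_j^k\le\rho_j^k:=E_j^{k+1}-d_j-E_j^k,\tag{4}$$

$$s_j^0\le E_j^0-d_j,\qquad f_j^{N-1}\ge E_j^{N-1}-T^*.\tag{5}$$

The numbers $\sigma_{ij}^k$ and $\rho_j^k$ are nonnegative integers.

**Lemma 2.1.** *Restricting all advances to $[0,\Delta]$ does not change the optimal cost.*

**Proof.** Replace each advance by the nearest point of $[0,\Delta]$. Each difference of two advances then moves towards 0 without passing it. So (2)–(4) are preserved and the cost does not increase. Constraints (5) are preserved because $E_j^0-d_j\ge0$ and $E_j^{N-1}-T^*\le\Delta$. □

These bounds are imposed from now on. By (1), $E_j^k$ is a maximum of at most $n$ affine functions of $k$. The units can thus be divided into at most $n^2$ intervals, called *stretches*, on each of which all the $E_j^k$ are affine in $k$. The *core* of a stretch is what remains when $\Delta$ units are removed from each end. Its *middle* is what remains when $(2n+1)\Delta$ units are removed from each end. Either may be empty.

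Within a stretch, $\rho_j^k$ is constant. The slack $\sigma_{ij}^k$ is nonnegative and affine, with integer slope. So it is either constant or at least $\Delta$ throughout the core. In the second case (3) follows from the bounds. A core contains neither unit $0$ nor unit $N-1$. Consequently all units of a core are subject to the same constraints, and so are all pairs of consecutive units of the core.

### 2.2. Monotonicity in a core

**Lemma 2.2.** *There is an integer optimal solution with $\mathbf a^k\le\mathbf a^{k+1}$ whenever $k$ and $k+1$ belong to the same core.*

**Proof.** Among the optimal solutions choose one that maximizes $\sum_k k\sum_v a_v^k$. By Observation 1 it can be taken to be integer. Suppose that $W=\{v: a_v^k>a_v^{k+1}\}$ is nonempty for two consecutive units of a core. For a small $\theta>0$, decrease $a_v^k$ and increase $a_v^{k+1}$ by $\theta$, for all $v\in W$. The bounds remain satisfied.

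If $u\in W$ and $v\notin W$, then $a_u^k-a_v^k>a_u^{k+1}-a_v^{k+1}$, and these two differences move towards each other by $\theta$. Differences between two coordinates on the same side of $W$ do not change. Since the two units have the same constraints, (2) and (3) remain satisfied. By convexity, their total cost does not increase.

Constraints (4) between units $k-1$ and $k$, and between units $k+1$ and $k+2$, can only gain slack. Consider a constraint (4) between units $k$ and $k+1$. If it is not tight, it holds for small $\theta$. If it is tight, then (2) and $\rho_j^k\ge0$ give

$$s_j^k\le f_j^k\le s_j^{k+1}\le f_j^{k+1}.$$

So neither coordinate of activity $j$ is in $W$, and the constraint is unaffected.

The new solution is therefore optimal, and the maximized sum has increased by $\theta|W|$. This is a contradiction. □

**Lemma 2.3.** *There is an integer optimal solution in which $\mathbf a^k$ is constant on the middle of each stretch.*

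**Proof.** In the solution of Lemma 2.2, the vectors of a core form a nondecreasing sequence in $\{0,\dots,\Delta\}^{2n}$. This sequence consists of at most $2n\Delta+1$ runs of equal vectors. Choose a run with the smallest value of $\varphi$. Shorten each of the other runs to one unit, and lengthen the chosen run so that the total length is unchanged.

The cost does not increase, and the first and last vectors of the core stay the same. Two consecutive vectors are now either equal or were consecutive before. Equal vectors satisfy (4), since $s_j-f_j\le0\le\rho_j$. So the solution is feasible. At most $2n\Delta$ units of the core lie outside the chosen run, and hence this run contains the middle. □

### 2.3. The algorithm

**Procedure Condense** $(G,N,T^*)$.

**Step 0** Compute the numbers $\lambda_{ij}$, the stretches and their middles.

**Step 1** Use a single vector of advances for all units of a middle, with cost $\varphi$ multiplied by the number of these units. Keep one copy of its constraints (2) and of its constraints (3) of constant slack. Drop the constraints (4) between units of the middle.

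**Step 2** Minimize the total cost subject to the remaining constraints (2)–(5) and the bounds $[0,\Delta]$.

The constraints dropped in Step 1 are implied by those kept. At most $n^2(2(2n+1)\Delta+1)$ vectors remain. The problem in Step 2 has difference constraints and convex costs on differences, so it is a convex dual of minimum cost flow. It is solved in polynomial time by Ahuja et al. (2003), or with minimum cuts by Ahuja et al. (2004). With Lemma 2.3 we conclude:

**Theorem 2.1.** *With one crew per activity, the convex piecewise linear repetitive TCTP reduces to one convex dual of minimum cost flow with $O(n^4\Delta)$ variables, each of range $[0,\Delta]$. An integer optimal plan, given as $O(n^3\Delta)$ runs of identically crashed units, is found in time polynomial in $\Delta$ and the input length.*

## 3. An approximation scheme for single crews

Fix $0<\varepsilon\le1$ and let $\eta=\varepsilon/12$. Let $\omega(k)=\min\{k,N-1-k\}$ be the distance of unit $k$ from the nearer end of the project.

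### 3.1. Block plans

Divide the first half of the units into intervals, called *blocks*, from left to right. A block that starts at $k$ has $\max\{1,\lfloor\eta^2k\rfloor\}$ units, and the last block is truncated. Divide the second half in the same way, starting from the other end. The distance from the end grows by a factor of at least $1+\eta^2/2$ with each block, so there are $h=O(\varepsilon^{-2}\log N)$ blocks $I_1,\dots,I_h$. Each block $I$ satisfies

$$|I|=1\qquad\text{or}\qquad |I|\le\eta^2\omega(k)\ \text{ for all }k\in I.\tag{6}$$

**Definition 1.** A *block plan* is a plan in which $z_j^k$ depends only on $j$ and on the block that contains $k$.

**Lemma 3.1.** *A cheapest feasible block plan is found by a linear program of size polynomial in $h$ and the input length.*

**Proof.** Let $x_j^t\in[\underline d_j,d_j]$ be the duration of activity $j$ in block $I_t$. Minimize $\sum_{j,t}|I_t|\,c_j(d_j-x_j^t)$ subject to $\beta_j^0=0$, $\beta_j^h\le T^*$ and

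$$\alpha_j^t\ge\beta_j^{t-1}+x_j^t,\qquad \beta_j^t\ge\alpha_j^t+(|I_t|-1)x_j^t,$$

$$\alpha_j^t\ge\alpha_i^t+x_j^t,\qquad \beta_j^t\ge\beta_i^t+x_j^t\qquad\text{for each arc }(i,j).$$

These are longest path constraints. Their paths from $\beta^0$ to $\beta^h$ are the routes that make all their $|I_t|-1$ steps between units of $I_t$ at a single activity, for each $t$. Any route can be brought to this form without getting shorter, by moving its steps in each block to the longest activity that it visits there. Now apply Observation 2. The convex piecewise linear objective is linearized in the usual way. □

### 3.2. Averaging a plan

We average a given plan over random displacements of the units. The displacements have mean zero and vanish at both ends, which is what preserves the deadline. Let $U$ be uniform on $[-1,1]$, let $V$ be independent of $U$ and uniform on $[0,1)$, and set

$$g(k)=k+\eta\,U\omega(k),\qquad\psi(k)=\lfloor g(k)+V\rfloor .$$

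The increments of $g$ lie in $[1-\eta,1+\eta]$. So $\psi$ is nondecreasing. It fixes $0$ and $N-1$, and $\mathbb E\,\psi(k)=k$. Define

$$p_k(l)=\Pr[\psi(k)=l],\qquad q_k(l)=\Pr[\psi(k-1)<l\le\psi(k)],$$

with $q_0=p_0$. Both are probability distributions in $l$. For $q_k$ this holds because $\mathbb E[\psi(k)-\psi(k-1)]=1$. Given a feasible plan $z$, let

$$X_j^k=\sum_lp_k(l)z_j^l,\qquad Y_j^k=\sum_lq_k(l)z_j^l,\qquad \hat z_j^{\,I}=\max_{k\in I}\ \max\{X_j^k,Y_j^k\}.$$

**Lemma 3.2.** *The block plan $\hat z$ is feasible.*

**Proof.** Each $\hat z_j^{\,I}$ is a convex combination of the numbers $z_j^l$, so it lies in $[0,d_j-\underline d_j]$. Take a route with indices $k_0,\dots,k_q$. The same path in $G$ with indices $\psi(k_0),\dots,\psi(k_q)$ is also a route, so its length under $z$ is at most $T^*$. The expectation of this length is

$$\sum_{i=1}^q\Bigl((k_i-k_{i-1}+1)\,d_{j_i}-X_{j_i}^{k_{i-1}}-\sum_{k=k_{i-1}+1}^{k_i}Y_{j_i}^k\Bigr).$$

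This is at least the length of the original route under $\hat z$. □

To bound the cost, let

$$\kappa_k(l)=\Pr[\,0\le g(k)+V-l<1+\eta\,],\qquad\kappa_I(l)=\max_{k\in I}\kappa_k(l).$$

The events that define $p_k(l)$ and $q_k(l)$ both imply this event. Hence $p_k(l)\le\kappa_k(l)$ and $q_k(l)\le\kappa_k(l)$.

**Lemma 3.3.** *For every unit $l$, $\ \sum_I|I|\,\kappa_I(l)\le1+12\eta$.*

**Proof.** Write $w=\omega(l)$, and call $k$ *relevant* if $\kappa_k(l)>0$. A relevant $k$ satisfies

$$|\omega(k)-w|\le|k-l|\le\eta\,\omega(k)+2.\tag{7}$$

*Case 1: $w<\eta^{-2}$.* By (7), a relevant $k$ has $\omega(k)\le(w+2)/(1-\eta)<2\eta^{-2}$. By (6) its block is a single unit. So the sum equals $\sum_k\kappa_k(l)$, which is the expected number of points $g(k)$ in $[l-V,\ l-V+1+\eta)$.

Fix $U$. The points $g(k)$ are at least $1-\eta$ apart, so the initial part of this interval, of length $1-\eta$, contains at most one of them. The remaining part has length $2\eta$ and always lies in $(l-\eta,\ l+1+\eta)$. That range contains at most two of the points, and each falls in the remaining part with probability at most $2\eta$. The sum is thus at most $1+4\eta$.

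*Case 2: $w\ge\eta^{-2}$.* Now $1\le\eta^2w$. For relevant $k$, (7) gives

$$(1-2\eta)w\le\omega(k)\le(1+2\eta)w,\qquad|k-l|\le(1+4\eta)\eta w.$$

Since $g(k)$ is uniform on an interval of length $2\eta\,\omega(k)$,

$$\kappa_k(l)\le\frac{1+\eta}{2\eta w(1-2\eta)}.$$

By (6), a block that contains a relevant unit has $|I|-1\le\frac32\eta^2w$. The total number of units in such blocks is therefore at most

$$2(1+4\eta)\eta w+3\eta^2w+1\le2\eta w(1+6\eta).$$

The sum is at most $(1+\eta)(1+6\eta)/(1-2\eta)$. This is at most $1+12\eta$, since $\eta\le1/10$. □

Now let $z$ be optimal. Since $c_j$ is convex and nonnegative, $c_j(\hat z_j^{\,I})\le\sum_l\kappa_I(l)\,c_j(z_j^l)$. Multiply by $|I|$ and sum over $I$ and $j$. By Lemma 3.3, $\hat z$ costs at most $1+\varepsilon$ times as much as $z$. Together with Lemmas 3.1 and 3.2 this proves:

**Theorem 3.1.** *For every $N$ and $0<\varepsilon\le1$ there is a partition of the units into $O(\varepsilon^{-2}\log N)$ intervals with the following property. Every feasible convex piecewise linear instance with $N$ units and one crew per activity has a block plan that meets the deadline and costs at most $1+\varepsilon$ times the optimum. Such a plan, whose durations may be fractional, is found in time polynomial in $1/\varepsilon$ and the input length.*

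## 4. PSPACE-completeness

We first show that a repetitive project can express a minimum cut problem on $N$ identical layers. We then construct such a problem in which layer $k$ must compute the number $k$ and perform step $k$ in the evaluation of a quantified Boolean formula.

### 4.1. Periodic cuts

**Definition 2.** A *periodic cut problem* consists of a number $N$, a set of variables that includes two constants $\mathbf 0$ and $\mathbf 1$, and a list of terms $[u\to v]$ and $[u\Rightarrow v]$ with positive integer weights. Some nonconstant variables $v$ are *marked* with a period $\pi_v$.

An *assignment* consists of entries $y_v^k\in\{0,1\}$, for $0\le k<N$. It must satisfy $y_{\mathbf 0}^k=0$ and $y_{\mathbf 1}^k=1$, and also $y_v^k=1$ whenever $v$ is marked and $\pi_v$ divides $k$. The values of the terms are

$$[u\to v]=\sum_{k=0}^{N-1}(y_u^k-y_v^k)^+,\qquad[u\Rightarrow v]=\sum_{k=1}^{N-1}(y_u^{k-1}-y_v^k)^+ .$$

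The goal is to minimize their weighted sum $\Phi(y)$.

Let $W_\to$ and $W_\Rightarrow$ be the total weights of the two kinds of terms.

**Lemma 4.1.** *A periodic cut problem can be transformed to a linear repetitive TCTP with optimal cost $N(W_\to+2W_\Rightarrow)+\min\Phi$, whose crashing costs are the weights of the terms, in each of the following cases.*

*(a) All periods equal $N$. The project has one crew per activity and durations of at most 3, and is constructed in polynomial time.*

*(b) All periods are at most $p^*$, where $p^*\ge2$. The project has at most $p^*$ crews per activity and durations of at most $2p^*$, and is constructed in time polynomial in $p^*$ and the input length.*

**Proof.** Let $\tau_k=\tau_0+2k$, where $\tau_0=2$ in case (a) and $\tau_0=2p^*$ in case (b). Set $T^*=\tau_{N-1}+5$. An activity has one crew unless stated otherwise.

*Release times and due dates.* A *pacer* is a path of fixed activities with $r$ crews each. Let $H$ be its total duration and $M$ its largest duration. A pacer placed before an activity has the sole effect of imposing the release time $H+M\lfloor k/r\rfloor$ in unit $k$. A pacer with $r=1$ placed after an activity has the sole effect of imposing the due date $T^*-H-M(N-1-k)$. Taking $r=1$ and $M=2$, we can impose on any activity a release time $\tau_k$ or $\tau_k+1$, and a due date $\tau_k$, $\tau_k+1$ or $\tau_k+3$.

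*Variables.* Each variable $v$ becomes a fixed activity of duration 0, with release time $\tau_k$ and due date $\tau_k+1$. Its time in unit $k$ is written $\tau_k+y_v^k$. The constant $\mathbf 0$ also gets the due date $\tau_k$, and the constant $\mathbf 1$ the release time $\tau_k+1$.

A marked variable is preceded by one more pacer, with $H=\tau_0+1$. In case (a) this pacer has $r=M=1$. In case (b) it has $r=\pi_v$ and $M=2\pi_v$. The release time that it imposes is $\tau_k+1$ if $\pi_v$ divides $k$, and at most $\tau_k$ otherwise. Thus every integer feasible schedule defines an assignment $y$.

*Terms.* Each term from $u$ to $v$, of weight $w$, gets two activities $A$ and $B$. Both have normal duration 1, minimum duration 0 and crashing cost $w$. Activity $A$ has release time $\tau_k$ and precedes $v$. In unit $k$ it therefore costs at least $w(1-y_v^k)$.

For a term $[u\to v]$, activity $B$ follows both $u$ and $v$ and has due date $\tau_k+1$. It costs at least $w\max\{y_u^k,y_v^k\}$. The two activities together cost at least $w(1+(y_u^k-y_v^k)^+)$ in unit $k$.

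A term $[u\Rightarrow v]$ gets a third activity $L$, with normal duration 3, minimum duration 1 and crashing cost $w$. It follows $v$ and precedes $B$. In addition, a path of two fixed activities of duration 1 leads from $u$ to $B$. The due date of $B$ is $\tau_k+3$.

Suppose that in unit $k$ activity $L$ runs from $\tau_k+\alpha^k$ to $\tau_{k+1}+\beta^k$. Then $L$ costs $w(1+\alpha^k-\beta^k)$, and $B$ costs at least $w\max\{\beta^k,y_u^k\}$. So $A$, $L$ and $B$ together cost at least

$$w\bigl(2+(\alpha^k-y_v^k)+(y_u^k-\beta^k)^+\bigr).$$

Precedence gives $\alpha^k\ge y_v^k$, and the crew constraint of $L$ gives $\alpha^k\ge\beta^{k-1}$. For $k\ge1$ it follows that

$$(\alpha^k-y_v^k)+(y_u^{k-1}-\beta^{k-1})^+\ \ge\ (\beta^{k-1}-y_v^k)^++(y_u^{k-1}-\beta^{k-1})^+\ \ge\ (y_u^{k-1}-y_v^k)^+ .$$

Summed over all units, the three activities cost at least $w(2N+[u\Rightarrow v])$.

The unit network is acyclic, since all arcs respect the following order: release pacers, activities $A$, variables, activities $L$ and the two-activity paths, activities $B$, due date pacers. By Observation 1, the optimal cost is at least the stated value.

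*Attaining the bound.* Let $y$ be an assignment. Run the release pacers as early as possible and the due date pacers as late as possible. Start each two-activity path at the time of its variable $u$. For each $L$ take

$$\beta^k=y_u^k,\qquad\alpha^0=y_v^0,\qquad\alpha^k=\max\{y_v^k,y_u^{k-1}\}\quad(k\ge1).$$

Let each $A$ and $B$ fill the time available to it. All durations are within their limits, and each term contributes exactly its lower bound.

The crew constraints of the pacers and of $L$ hold by construction. For every other activity there is an interval of length 2 whose translate by $2k$ contains its execution in unit $k$. So its crew constraints hold as well. □

### 4.2. Evaluating a formula with a clock

Let $\Psi=Q_1\xi_1\cdots Q_b\xi_b\ \phi(\xi_1,\dots,\xi_b)$ be a quantified Boolean formula with $\phi$ in conjunctive normal form. Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer & Meyer, 1973). Let $\mathcal P$ be the set of the first $b$ primes, each of which is $O(b\log b)$. Let $N\ge2^b$ be their product. Let $\Sigma=\{0,1,\dots,b,\mathsf{true},\mathsf{false}\}$.

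**Lemma 4.2.** *There are maps $\gamma_0,\dots,\gamma_{N-1}:\Sigma\to\Sigma$, all fixing $\mathsf{true}$ and $\mathsf{false}$, with the following properties.*

*(i) If $i_{-1}=0$ and $i_k=\gamma_k(i_{k-1})$, then $i_{N-1}$ is the truth value of $\Psi$.*

*(ii) One can construct in polynomial time a circuit of depth $O(\log|\Psi|)$, made of negations and two-input OR gates, that does the following. Given the truth values of "$k\equiv r\pmod p$" for all $p\in\mathcal P$ and $0\le r<p$, it outputs those of "$k=0$" and of "$\gamma_k(i)=j$" for all $i,j\in\Sigma$.*

**Proof.** Let $\xi_1\dots\xi_b$ be the last $b$ binary digits of $k$, with $\xi_1$ the most significant, and let $t=\phi(\xi)$. Call level $i$ *open* if $\xi_i=0$ and $t$ does not settle $Q_i$. The latter means that $Q_i=\exists$ and $t$ is false, or that $Q_i=\forall$ and $t$ is true. Let $\mathrm{next}(k)$ be the largest open level, or $t$ if there is none. Set $\gamma_k(i)=\mathrm{next}(k)$ if $i\in\{0,\dots,b\}$ and $2^{b-i}$ divides $k$. Otherwise set $\gamma_k(i)=i$.

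Consider the depth-first evaluation of $\Psi$ that skips the second child of a node whenever the first child settles it. The value of a node is then always the value of the last leaf examined below it. After leaf $k$ is examined, its value is passed upwards until it meets an open level $i$. The next leaf examined is $\xi_1\dots\xi_{i-1}10\dots0$, the least multiple of $2^{b-i}$ that exceeds $k$. State $i$ waits for exactly this leaf, and the initial state examines leaf 0. If no level is open, the value reaches the root. This proves (i).

For (ii), recover $k$ by Chinese remaindering, as in Beame, Cook, and Hoover (1986). Precompute the number $e_{p,r}\in[0,N)$ that is congruent to $r$ modulo $p$ and to 0 modulo the other primes. The inputs select $b$ of these numbers. Their sum is congruent to $k$ modulo $N$ and is less than $bN$. Carry-save addition computes the sum in logarithmic depth. Subtract each of $0,N,\dots,(b-1)N$ in parallel, and select the result that lies in $[0,N)$. This gives the digits of $k$.

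Each required output is a polynomial size formula in these digits with a bounded number of alternations of AND and OR. It therefore has a circuit of logarithmic depth. □

### 4.3. The modules

The periodic cut problem is assembled from *modules*. Each module introduces new variables and new terms. Its terms involve only its own variables, the constants, and variables of earlier modules. In all modules but the last, each entry has an *intended* value.

**Definition 3.** A module is *rigid with value $Z$* if the following holds whenever all earlier variables have their intended values. The weighted sum of its terms is $Z$ when all its entries are as intended, and is at least $Z+t$ when $t$ of its entries are wrong.

There are three kinds of rigid modules.

*Clock.* For each $p\in\mathcal P$ there are variables $h_0,\dots,h_{p-1}$, with indices taken modulo $p$. The intended value of $h_r$ in layer $k$ is 1 exactly when $k\equiv r\pmod p$. The variable $h_0$ is marked with period $\pi$. We take $\pi=N$ in case (a) and $\pi=p$ in case (b). The terms are

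$$\sum_r[h_r\to\mathbf 0]+2\pi\sum_r[h_{r-1}\Rightarrow h_r].$$

*Complement.* For each clock there are variables $\bar h_r$, intended to equal $1-h_r$. The terms are

$$\sum_r\Bigl([\bar h_r\to\mathbf 0]+2\sum_{r'\ne r}[h_{r'}\to\bar h_r]\Bigr).$$

*Gate.* Each wire of the circuit in Lemma 4.2 is represented by a pair of variables, intended to be its value and the complement of its value. A negation exchanges the two. An OR gate with inputs $(u,\bar u)$ and $(v,\bar v)$ introduces a pair $(o,\bar o)$, with terms

$$[o\to\mathbf 0]+2[u\to o]+2[v\to o]+[\mathbf 1\to\bar o]+2[\bar o\to\bar u]+2[\bar o\to\bar v]+2[\bar u\to v].$$

The last term makes the cost of a correct gate independent of its inputs. This will allow the budget to be computed without evaluating the circuit $N$ times.

**Lemma 4.3.** *The clock, complement and gate modules are rigid, with values $N$, $(p-1)N$ and $2N$, respectively.*

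**Proof.** The intended entries of a clock cost $N$ in total. A wrong entry whose intended value is 0 costs 1. The entries intended to be 1 form a sequence with one entry in each layer, and consecutive entries are joined by a summand of weight $2\pi$. Divide this sequence into segments of length $\pi$. The mark forces the first entry of each segment to be 1. If a segment has $t\ge1$ wrong entries, then it contains a 1 followed by a 0, and it costs at least $(\pi-t)+2\pi\ge\pi+t$.

In a complement module, an entry intended to be 1 costs 1 if correct and 2 if wrong. An entry intended to be 0 costs 0 if correct and 1 if wrong. Each layer has $p-1$ entries of the first kind.

Consider one layer of a gate. If $u\vee v=1$, the last term is 0, and each of $o,\bar o$ costs 1 if correct and at least 2 if wrong. If $u\vee v=0$, the last term contributes 2, and each of $o,\bar o$ costs 0 if correct and 1 if wrong. □

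The last module is the *machine*. Let $\mathit{start}$ be the circuit output for "$k=0$", and let $(g_{ij},\bar g_{ij})$ be the output pair for "$\gamma_k(i)=j$". The machine has variables $\mathit{in}_i$, $\mathit{out}_i$ and $x_{ij}$, for $i,j\in\Sigma$. Its terms are

$$[\mathit{start}\to\mathit{in}_0]+\sum_i[\mathit{out}_i\Rightarrow\mathit{in}_i]+[\mathit{out}_{\mathsf{true}}\to\mathbf 0],$$

together with a *switch* for each pair $(i,j)$:

$$[\mathit{in}_i\to x_{ij}]+[x_{ij}\to\mathit{out}_j]+[x_{ij}\to g_{ij}]+[\bar g_{ij}\to\mathit{in}_i].$$

Let $Z_0=N|\Sigma|(|\Sigma|-1)$.

**Lemma 4.4.** *Suppose that all earlier variables have their intended values. The minimum cost of the machine is $Z_0$ if $\Psi$ is false, and at least $Z_0+1$ if $\Psi$ is true.*

**Proof.** Call switch $(i,j)$ *on* in layer $k$ if $\gamma_k(i)=j$, and *off* otherwise. Over all layers, $Z_0$ switches are off. In such a switch the sequence $\bar g_{ij},\mathit{in}_i,x_{ij},g_{ij}$ starts with 1 and ends with 0, so the switch costs at least 1.

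Suppose that $\Psi$ is true. Consider the sequence of entries that begins with $\mathit{start}$ in layer 0, passes through

$$\mathit{in}_{i_{k-1}},\quad x_{i_{k-1}i_k},\quad\mathit{out}_{i_k}$$

in each layer $k$, and ends with $\mathbf 0$. It starts with 1 and ends with 0. Consecutive entries are joined by summands that belong to no off switch. One of these summands costs 1.

Suppose that $\Psi$ is false. In layer $k$ set the three entries displayed above to 1, and all other entries of the machine to 0. Each off switch costs exactly 1. All other summands vanish, since the state $\mathsf{true}$ is never reached. □

### 4.4. The reduction

It remains to prevent later modules from profiting from errors in earlier ones. Multiply the weights of each module $R$ by an integer $\mu_R$. The machine has multiplier 1. The other multipliers are chosen from last to first: $\mu_R-1$ is the total multiplied weight of the terms of later modules that contain a variable of $R$. Let

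$$Z=Z_0+\sum_R\mu_RZ_R,$$

where the sum is over the rigid modules and $Z_R$ is the value of $R$.

**Lemma 4.5.** *If $\Psi$ is false then $\min\Phi=Z$, and if $\Psi$ is true then $\min\Phi\ge Z+1$. All multipliers are bounded by a polynomial in $|\Psi|$.*

**Proof.** Take any assignment, and let $t_R$ be the number of wrong entries of the rigid module $R$. In the terms of each module, replace the entries of earlier modules by their intended values. This changes the total by at most $\sum_R(\mu_R-1)t_R$. After the replacement, module $R$ contributes at least $\mu_R(Z_R+t_R)$, and Lemma 4.4 applies to the machine. Both lower bounds follow. If $\Psi$ is false, the intended values together with the assignment of Lemma 4.4 attain $Z$.

For the multipliers, arrange the modules in levels: clocks, complements, gates in order of depth, and the machine. Suppose that a level has $\nu$ modules, and that the total multiplied weight of the later levels is $\Omega$. A term contains at most two variables, so the multipliers of this level sum to at most $\nu+2\Omega$. The weights of a gate sum to 12. Including one more level of gates thus raises $\Omega$ to at most $25\Omega+12\nu$. The machine has polynomial weight and there are $O(\log|\Psi|)$ levels of gates, so $\Omega$ stays polynomial. The complement modules have polynomial weights, so their multipliers and those of the clocks are polynomial too. □

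**Theorem 4.1.** *The decision version of the repetitive TCTP is in PSPACE. It is PSPACE-complete for linear costs under each of the following restrictions.*

*(a) Every activity has one crew, and all durations are at most 3.*

*(b) All crashing costs equal 1, and the durations and numbers of crews are bounded by a polynomial in $n$.*

**Proof.** By Observation 1 it suffices to consider integer schedules. Guess such a schedule unit by unit, storing only the unit counter, the cost so far, and the times of the last $\max_jr_j$ units. This takes polynomial space, and the nondeterminism is removed by the theorem of Savitch (1970).

For hardness, apply Lemma 4.1 to the periodic cut problem constructed above, and take the budget $N(W_\to+2W_\Rightarrow)+Z$. By Lemma 4.5 the budget can be met exactly when $\Psi$ is false, and PSPACE is closed under complement. In case (a), all periods equal $N$ and all weights have polynomially many digits. In case (b), all periods and weights are polynomially bounded, and we first replace each term of weight $w$ by $w$ terms of weight 1. The bound in terms of $n$ can be ensured by adding isolated activities of duration 0. □

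## 5. Comparing the algorithms with the lower bounds

By Theorem 4.1(a), the dependence on $\Delta$ in Theorem 2.1 cannot be improved to a polynomial in $\log\Delta$, unless P = PSPACE. Under the same assumption, the dependence on $1/\varepsilon$ in Theorem 3.1 cannot be improved to a polynomial in $\log(1/\varepsilon)$. This is because the optimal cost is an integer with polynomially many digits.

Skutella (1998) gave ordinary projects whose optimal plan changes exponentially often as the deadline varies. In a repetitive project, superpolynomially many changes can occur within the plan for a single deadline. This needs no complexity assumption.

**Corollary 5.1.** *For every $b\ge2$ there is a linear instance with $O(b^2\log b)$ activities, one crew per activity, durations of at most 3 and $N\ge b!$ units, in which no optimal plan crashes two units alike.*

**Proof.** Apply Lemma 4.1(a) to the clocks alone. By Lemma 4.3, the intended assignment is the only minimizer of $\Phi$. In an integer optimal schedule all the cost bounds in the proof of Lemma 4.1 are tight. So the activity $A$ of the term $[h_{r-1}\Rightarrow h_r]$ has duration 1 in unit $k$ if $k\equiv r\pmod p$, and duration 0 otherwise. By Observation 1 the same holds in every optimal schedule. These durations determine $k$. □

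For these same instances, Theorem 3.1 comes within a factor $1+\varepsilon$ of the optimum with only $O(\varepsilon^{-2}b\log b)$ blocks.

Theorem 2.1 relies on the fact that units are linked only through crews. Suppose that we also allow *cross arcs* $(i,j)$, which require $F_i^k\le S_j^{k+1}$ for all $k<N-1$. Then the first minimum cut of the PD-algorithm is already as hard as the whole problem.

**Theorem 5.1.** *With cross arcs, the linear repetitive TCTP is PSPACE-complete even if $\Delta=1$, every activity has one crew, all crashing costs equal 1 and all durations are at most 2.*

**Proof.** Membership in PSPACE is shown as before. Take the periodic cut problem of case (b), with unit weights. Use the construction of Lemma 4.1 with $\tau_0=2$ and with two changes.

First, for a term $[u\Rightarrow v]$, omit $L$. Let $B$ follow $v$ and have due date $\tau_k+1$, and join the two-activity path from $u$ to $B$ by a cross arc. The least cost of $A$ and $B$ is then 1 in unit 0, and $1+(y_u^{k-1}-y_v^k)^+$ in unit $k\ge1$.

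Second, replace the pacer of a mark of period $p$ by paths $C_0,\dots,C_{p-1}$, each made of two fixed activities of duration 1. Join the end of $C_r$ to the beginning of $C_{r+1}$ by a cross arc, with indices modulo $p$. Let one more fixed activity of duration 1 precede $C_0$, and let $C_0$ precede the marked variable. Following the cross arcs back to unit 0 shows that $C_r$ starts in unit $k$ no earlier than $2k+1$ if $k\equiv r\pmod p$, and no earlier than $2k$ otherwise. These start times satisfy all constraints among the new activities. So $C_0$ imposes exactly the release times of the mark.

The optimal cost is now $N(W_\to+W_\Rightarrow)+\min\Phi$, and hardness follows from Lemma 4.5. This cost is positive, so $T^0>T^*$. If every variable is placed at $\tau_k+1$, then all activities can keep their normal durations, and no due date is exceeded by more than 1. Delaying the due date pacers by one period gives $T^0\le T^*+1$. Hence $\Delta=1$. □

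## 6. Concluding remarks

Repeating a single project network turns the linear TCTP from a network flow problem into a PSPACE-complete problem. With one crew per activity, the difficulty arises only when the number of units, the required reduction and the required precision are all superpolynomial. If any one of $N$, $\Delta$ and $1/\varepsilon$ is polynomially bounded, there is a polynomial time algorithm, also for convex piecewise linear costs.

Three cases are not settled here: exact solution with single crews and uniform costs, exact solution when the unit network is a path, and approximation with several crews per activity.
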